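# KEEPING UP WHILE HIDING POSITION: EXACT DRIFT ASYMPTOTICS FOR SPEED-LIMITED TRAJECTORY RELEASE UNDER METRIC DP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A follower can fly a privatized path only if that path respects its speed limit. Sideways noise then costs forward progress, and the follower falls behind. We determine how far it must fall behind under metric Rényi differential privacy (DP), in any fixed dimension $d\ge2$, when the leader's path is fixed in advance. At equal speed limits, the minimax drift of a streaming release after $T$ steps has order $T^{1/2}$, $T^{1/3}$, $T^{1/4}$ or $T^{1/5}$. The exponent depends on whether steps or waypoints are protected, and on whether they are protected in $\ell_2$ or $\ell_1$. In the last three cases we find the exact leading constant over all mechanisms, and we also allow the follower a polynomially small speed surplus. The same theorem solves a pursuit problem: an equally fast pursuer with Gaussian position measurements of variance $\sigma^2$ has minimax lag asymptotic to $\frac4\pi\big(\frac23(d-1)\sigma^2T\big)^{1/4}$. The polynomial lower bounds need the metric form of privacy. For ordinary $\varepsilon$-DP under replacement of one waypoint, we achieve drift $O(d\log T/\varepsilon)$.

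## 1 INTRODUCTION

A formation leader that broadcasts a private version of its path is giving its followers something to fly. Anonymous (2027) proposes building this path from noisy headings and step lengths. That paper states an $O(\sqrt T)$ drift bound for its streaming mechanism, SDDP, and argues that this order is unavoidable with independent maximum-entropy heading noise. It also notes that correlated-noise methods do not transfer directly to the sphere.

If the output may move at any speed, drift is easy to avoid by perturbing each waypoint. The difficulty appears when the output must be a path that a similar vehicle could follow. Every heading error then wastes distance, which cannot be regained while the leader flies straight at full speed.

> *How closely can a private, speed-limited stream follow its input, and which mechanism follows best?*

We answer this for fixed $d\ge2$ and a leader that does not react to the output.

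1. **We determine the drift and its leading constant.** For three natural privacy metrics, the minimax drift is asymptotic to the solution of an explicit differential equation (Theorem 1). The lower bound covers all causal mechanisms, including nonlinear ones with data-dependent noise. A fourth metric, the one that independent heading noise provides, gives $\Theta(\sqrt T)$ (Proposition 3).
2. **We give an optimal mechanism that releases only headings.** It moves at constant speed and combines correlated noise, a water-filling filter and a pursuit rule.
3. **We solve equal-speed pursuit with Gaussian position measurements**, to leading order (Corollary 2).
4. **We show what causes the drift.** It becomes polylogarithmic if causality, the speed limit or the second dimension is removed (Proposition 4). It becomes logarithmic under ordinary waypoint DP (Theorem 5).

## 2 RELATED WORK

**Trajectory DP.** Our privacy notion is the Rényi form (Mironov, 2017) of geo-indistinguishability (Andrés et al., 2013), as in Liang & Yi (2023). The drift question and the leader–follower setting come from Anonymous (2027). The proof of Theorem 4 there treats von Mises–Fisher (vMF) heading errors as centered. A vMF heading has mean $A(\kappa)h$ with $A(\kappa)<1$. SDDP therefore drifts linearly on a straight path, unless its step-length bias happens to cancel this shrinkage.

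**Pursuit with imprecise sensing.** The closest result we know is that of Rote (2003). With equal speeds and bounded *adversarial* position errors, the distance grows as $\Theta(T^{1/3})$. Klein & Suri (2013) treat relative errors and faster pursuers. These adversarial lower bounds do not apply to random errors, which can be averaged, or to mechanisms that choose their own noise.

**Continual release.** Unconstrained prefix sums admit polylogarithmic error (Dwork et al., 2010; Chan et al., 2011). Jain et al. (2023) prove polynomial gaps between streaming and offline release for high-dimensional selection tasks. We borrow the square-root factorization of a filter from Le Ny & Pappas (2014). Our covariance bound follows the approach of Nikolov & Tang (2024) for unbiased mechanisms. We remove unbiasedness by averaging over a prior, in the spirit of the van Trees inequality.

**String stability.** Filters of gain at most one, and the complementary sensitivity (Bode) integral that limits them, are standard in vehicle following (Middleton, 1991; Farnam & Sarlette, 2018). Our contribution is to show that a problem about such filters gives the exact asymptotic value of the nonlinear minimax problem.

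## 3 PRELIMINARIES

### 3.1 Trajectories and drift

An input is a sequence $p_1,\dots,p_T\in\mathbb R^d$, with $p_0=0$ and steps $h_t=p_t-p_{t-1}$. It is *feasible* if $|h_t|\le1$ for all $t$. A mechanism knows $T$ and outputs $y_1,\dots,y_T$, with $y_0=0$. It must be:

- *causal*: the law of $y_1,\dots,y_t$ depends only on $p_1,\dots,p_t$;
- *speed-limited*: $|y_t-y_{t-1}|\le1+\nu$, where $\nu\in[0,1]$ is the speed surplus.

Put $e_t=p_t-y_t$. The minimax drift and final drift are
$$R=\inf_{\mathcal M}\sup_{p\text{ feasible}}\mathbb E\max_{t\le T}|e_t|,\qquad R_{\rm end}=\inf_{\mathcal M}\sup_{p\text{ feasible}}\mathbb E|e_T|\le R,$$
where $\mathcal M$ ranges over mechanisms that are private in the following sense.

### 3.2 Metric differential privacy

Fix $\alpha>1$. A mechanism is *$\sigma$-private* if, for all inputs $p,p'$,
$$D_\alpha\big(\mathcal M(p)\,\|\,\mathcal M(p')\big)\le\frac{\alpha\|p-p'\|^2}{2\sigma^2}.\tag{1}$$
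With $\sigma^2=\alpha\delta^2/(2\varepsilon)$, this is $(\alpha,\varepsilon)$-Rényi DP at radius $\delta$, with a loss that scales quadratically with the radius. We use four norms, indexed by $k=1+2a+2/q$.

| Protected quantity | $a$ | $q$ | $\Vert p\Vert$ | $k$ |
|---|---|---|---|---|
| steps, in $\ell_2$ | 0 | 2 | $(\sum_t\vert h_t\vert^2)^{1/2}$ | 2 |
| steps, in $\ell_1$ | 0 | 1 | $\sum_t\vert h_t\vert$ | 3 |
| waypoints, in $\ell_2$ | 1 | 2 | $(\sum_t\vert p_t\vert^2)^{1/2}$ | 4 |
| waypoints, in $\ell_1$ | 1 | 1 | $\sum_t\vert p_t\vert$ | 5 |

By causality, (1) also holds for prefixes, since two prefixes can be extended by equal steps ($a=0$) or equal waypoints ($a=1$).

### 3.3 Notation

Let $m=d-1$. Write $[x]=x/|x|$, with $[0]$ a fixed unit vector. For a power series $\varphi$, $\mathsf T(\varphi)$ is its $N\times N$ lower-triangular Toeplitz matrix, and $\nabla=\mathsf T(1-z)$. Such matrices act on the time index. On the unit circle, $\int$ and $\|\cdot\|_q$ use the uniform probability measure, and $s=|1-z|$.

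## 4 METHOD: FILTERED PRIVATE PURSUIT (FPP)

Let $k\in\{3,4,5\}$. FPP first groups time into blocks and rescales space, which makes $\sigma$ small (Appendix A.1). We describe it in these rescaled units. Time is cut into epochs of length $N=\lceil\log^5(1/\sigma)\rceil$. Each epoch has a delay parameter $L$, which follows a public schedule given in Appendix A.2.

**Filter.** Put $\gamma=aq+2$. For $\omega_0\in(0,2)$ define
$$U(\zeta)=\frac\gamma q\log^+\frac{|1-\zeta|}{\omega_0},\qquad g(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,U(\zeta)\Big)=\sum_{t\ge0}g_tz^t.$$
The coefficients are real, and $|g|^q=\min\{1,(\omega_0/s)^\gamma\}$ on the circle. Given $L>0$, choose the unique $\omega_0$ with $2\int U/s^2=L$. Set
$$G=\mathsf T(g),\qquad c(L)=\|(1-z)^ag\|_q^2 .$$

**Factorization.** Fix a small $\eta>0$. Write $(1-z)^ag=\varphi\psi$ with $\|\psi\|_2=1$, as follows:

- for $k=4$, take $\psi=1$;
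- for $k=5$, take $\psi\propto((1-z)g)^{1/2}$;
- for $k=3$, take $\psi\propto g^{1/2}(1-z)^{-\iota}$ with $\iota>0$ small.

In each case $\varphi$ is bounded, tends to $0$ at $z=1$, and satisfies $\|\varphi\|_2^2\le(1+\eta)c(L)$. For $k=3$ the last bound follows by dominated convergence as $\iota\to0$.

**Measurements.** FPP makes three independent causal Gaussian measurements, with budget shares $\eta$, $\eta$ and $1-2\eta$.

- *Positions* $\hat p_t=p_t+\zeta_t$. For $a=1$ the noise is independent with variance $\sigma^2/\eta$. For $a=0$ we use the binary tree mechanism, with variance $O(\sigma^2\log^2T/\eta)$.
- *Anchors*, for $a=1$ only. At the start of each epoch we take a fresh copy $\tilde p_0$ of the current waypoint, with noise variance $\sigma^2/\eta$.
- *Filtered data.* In each epoch we take $X=\mathsf T(\psi)x+\sigma(1-2\eta)^{-1/2}\xi$, where $\xi$ is standard Gaussian. Here $x$ lists the epoch's steps ($a=0$) or waypoints ($a=1$).

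The matrix $\mathsf T(\psi)$ has $\ell_q\to\ell_2$ norm at most one. By additivity of Rényi divergence, the measurements satisfy (1) for every $\alpha$. Everything else is post-processing.

**Algorithm 1** One epoch of FPP, in local time $t=1,\dots,N$

1. Set $n=[\hat p_0-y_0]$ and $\tau=\sigma^{3/4}$. Let $\Pi$ be the projection onto $n^\perp$.
2. Compute $u_t=(\mathsf T(\varphi)X)_t-a\,g_{t-1}\tilde p_0$, a noisy version of $(Gh)_t$.
3. *Filter:* as long as $|\hat p_t-\hat p_{t-1}-n|\le\tau$, set $v_t=[n+\Pi u_t]$.
4. *Pursue:* from the first violation to the end of the epoch, set $v_t=[\hat p_t-y_{t-1}]$.
5. Release $y_t=y_{t-1}+(1+\nu)v_t$.

## 5 PRIVACY AND DRIFT ANALYSIS

### 5.1 The exact drift

Define
$$c_3=\frac{64}{\pi^4},\qquad c_4=\frac{256}{3\pi^4},\qquad c_5=\frac{2916}{\pi^6},\qquad f(L)=\frac m2\,c_kL^{1-k}.$$
Let $\Lambda$ be the increasing solution of
$$\Lambda'(t)=\sigma^2f(\Lambda(t))-\nu,\qquad\Lambda(0)=0.\tag{2}$$

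**Theorem 1 (Minimax drift).** *Fix $d\ge2$, $\alpha>1$, $\sigma>0$ and $k\in\{3,4,5\}$. Suppose $\nu=\nu_T=O(T^{-\beta})$ for some $\beta>0$. Then, as $T\to\infty$,*
$$R\sim R_{\rm end}\sim\Lambda(T).$$
*For $\nu=0$ and $k=3,4,5$, this value is respectively*
$$\Big(\frac{96\,m\sigma^2T}{\pi^4}\Big)^{1/3},\qquad\Big(\frac{512\,m\sigma^2T}{3\pi^4}\Big)^{1/4},\qquad\Big(\frac{7290\,m\sigma^2T}{\pi^6}\Big)^{1/5}.$$
*If $\nu T^{1-1/k}\to\infty$, it is asymptotic to $\big(mc_k\sigma^2/(2\nu)\big)^{1/(k-1)}$.*

*Proof sketch.* Consider an epoch that starts at distance $L$. Let $w$ be the leader's sideways velocity, $Gw$ the follower's response, and $\lambda$ the rotation of the line of sight. To second order and without noise, twice the change in distance is
$$F_G(w,\lambda)=|Gw-\lambda\mathbf 1|^2-|w-\lambda\mathbf 1|^2-L\lambda^2,\qquad (w,\lambda)\in\mathbb R^N\times\mathbb R.\tag{3}$$
Call a lower-triangular $G$ *$L$-admissible* if $F_G\le0$ everywhere. The cheapest admissible response needs noise power $\sigma^2c(L)$ in each of the $m$ sideways directions, and $c(L)\sim c_kL^{1-k}$. This gives (2). For the lower bound, the Lagrange multiplier of the admissibility constraint is the covariance of a random leader that forces the same loss on every mechanism. The full proof is in Appendices A.1–A.3 and B. □

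**Corollary 2 (Pursuit with Gaussian measurements).** *Under the hypotheses of Theorem 1, replace privacy by the requirement that the follower observes only $p_t+\sigma\xi_t$, with independent standard Gaussian vectors $\xi_t$. The minimax drift is then asymptotic to $\Lambda(T)$ with $k=4$. At equal speeds this is $\frac4\pi\big(\frac23m\sigma^2T\big)^{1/4}$.*

*Proof.* Every such follower satisfies (1) with $k=4$. Conversely, for $k=4$ FPP uses up to three independent Gaussian copies of each block average of the waypoints. Their total precision is at most that of the observed block average. By Gaussian sufficiency, they can be simulated from that average. □

### 5.2 The square-root case and the causes of drift

**Proposition 3.** *For $k=2$ and fixed $d,\alpha,\sigma$, both $R$ and $R_{\rm end}$ are $\Theta(\sqrt T)$.*

**Proposition 4.** *For $k\ge3$ and fixed $d,\sigma$, drift $O(\log^{3/2}T)$ is achievable if causality is dropped, if the speed limit is dropped, or if $d=1$.*

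### 5.3 Ordinary waypoint privacy

Condition (1) requires tiny displacements to be almost perfectly hidden, as Gaussian, Laplace and vMF noise of fixed scale do. A guarantee at a single radius does not require this, and the difference is exponential.

**Theorem 5 (Logarithmic drift).** *Let $T\ge2$, $0<\varepsilon\le1$ and $\nu=0$. There is a causal speed-limited mechanism that is $\varepsilon$-DP under arbitrary replacement of one waypoint and has $\mathbb E\max_t|e_t|=O(d\log T/\varepsilon)$ on feasible inputs. For this privacy notion and fixed $d,\varepsilon$, the order $\log T$ is optimal.*

This guarantee implies the point-level $(\alpha,\varepsilon)$-Rényi DP of Anonymous (2027) at every radius $\delta$. Propositions 3 and 4 and Theorem 5 are proved in Appendices A.4 and A.5.

## 6 CONCLUSION

Under metric privacy, a causal release with the leader's own speed limit must drift polynomially in every dimension $d\ge2$. For three of the four metrics, water-filling gives the leading constant. These results are asymptotic, and they concern position drift rather than the accuracy of individual headings. The constant for $k=2$ remains open, as do the constants against a leader that reacts to the released path.

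## REFERENCES

- M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. *CCS*, 2013.
- Anonymous. Protecting direction while hiding position: Scale-invariant DP on the quaternion sphere. Under review, ICLR 2027.
- A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- A. Farnam, A. Sarlette. About string stability of a vehicle chain with unidirectional controller. arXiv:1810.12616, 2018.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
- K. Klein, S. Suri. Trackability with imprecise localization. arXiv:1312.6573, 2013.
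- J. Le Ny, G. Pappas. Differentially private filtering. *IEEE Trans. Automatic Control*, 2014.
- Y. Liang, K. Yi. Concentrated geo-privacy. *CCS*, 2023.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- R. Middleton. Trade-offs in linear control system design. *Automatica*, 1991.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- G. Rote. Pursuit-evasion with imprecise target location. *SODA*, 2003.

## A APPENDIX

### A.1 Proof of Theorem 1

The theorem reduces to the following statement.

**Proposition 6 (Small noise).** *For each $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Let $\sigma\to0$, with $T\le\sigma^{-A}$ for some fixed $A$, and let $T$ and $\nu$ vary so that $\Lambda(T)\to L_*\in(0,\infty)$. Then*
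$$\theta L_*-C_\theta\le\liminf R_{\rm end}\le\limsup R\le L_*/\theta+C_\theta .$$
*The constant $C_\theta$ does not depend on $L_*$.*

For an integer $B$, put $T'=\lfloor T/B\rfloor$ and $\sigma_B=\sigma B^{-a-1/q}=\sigma B^{-(k-1)/2}$. We claim that, with the same $\nu$ throughout,
$$B\,R_{\rm end}(T',\sigma_B)-O(B)\le R_{\rm end}(T,\sigma)\le R(T,\sigma)\le B\,R(T',\sigma_B)+O(B).\tag{4}$$

*First inequality.* Given a coarse input $P$, set $p_{jB}=BP_j$ and interpolate linearly. This linear map preserves feasibility. By convexity, $\|p\|\le B^{a+1/q}\|P\|$ on the first $BT'$ times. Running a fine mechanism and reporting $y_{jB}/B$ therefore gives a $\sigma_B$-private coarse mechanism. The last $T-BT'$ steps change the error by $O(B)$.

*Last inequality.* Given a fine input, set $P_j=p_{jB}/B$ if $a=0$, and $P_j=B^{-2}\sum_{t\in\text{block }j}p_t$ if $a=1$. Jensen's inequality gives $\|P\|\le B^{-a-1/q}\|p\|$. If $p$ is feasible, then so is $P$, and $|BP_j-p_{jB}|\le B$. Repeat the coarse mechanism's $j$th output step throughout block $j+1$, and use a fixed step in block 1. This delay adds $O(B)$ to the error, which proves (4).

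Now fix $L_*$ and take $B=\lceil\Lambda(T)/L_*\rceil$. By (2),
$$\min\{T^{1/k},\nu^{-1/(k-1)}\}\lesssim\Lambda(T)\lesssim T^{1/k}.$$
Hence $\sigma_B$ is polynomially small in $T$, and $BT'/T\to1$. The function $\Lambda(Bt)/B$ solves (2) with $\sigma_B$ in place of $\sigma$. Since $\Lambda$ is concave, its value at $t=T'$ tends to $L_*$.

Proposition 6 and (4) place all limit points of $R/\Lambda(T)$ and $R_{\rm end}/\Lambda(T)$ between $\theta-O_\theta(1/L_*)$ and $1/\theta+O_\theta(1/L_*)$. Let $L_*\to\infty$ and then $\theta\to1$. The special cases follow by integrating or rescaling (2). □

### A.2 Proposition 6: upper bound

By Lemma 7, we can choose $\eta$ and $\ell_0\ge2$ so that
$$\frac m2\cdot\frac{1+\eta}{1-2\eta}\,c(\ell)<f(\theta\ell)\qquad\text{for all }\ell\ge\ell_0.\tag{5}$$
Epoch $j$ ends at time $t_j=\min(jN,T)$ and uses $L=\ell_j:=\ell_0+\lceil\Lambda(t_j)/\theta\rceil$. Only boundedly many filters occur, so the constants below are uniform over epochs.

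Put $\rho=\sigma\log^2(1/\sigma)$, and let $\tilde O$ hide powers of $N$. Note that $\rho^2=o(\sigma^2N)$ and $\nu<\sigma^2f(\Lambda(T))=O(\sigma^2)$.

**Noise.** We have $u_t=(Gh)_t+r_t$, where $r$ is centered Gaussian. It is independent across epochs and coordinates, and independent of $\zeta$. In each coordinate,
$$\mathbb Er_t^2=O(\sigma^2),\qquad\mathbb E\sum_{t\le N}r_t^2\le\sigma^2N\Big(\frac{1+\eta}{1-2\eta}c(L)+o(1)\Big),\qquad\mathbb E\Big(\sum_{t\le N}r_t\Big)^2=o(\sigma^2N).\tag{6}$$
For the last bound, the filtered noise contributes $O(\sigma^2)\,\|\varphi\cdot(1+\dots+z^{N-1})\|_2^2$. This is $o(\sigma^2N)$ by Fejér's theorem, because $\varphi$ vanishes at $1$. The anchor contributes $O(\sigma^2)$ to each expression, by Lemma 8.

With probability $1-o(1/T)$, all $|\zeta_t|$ and $|r_t|$ are at most $\rho$. The pathwise estimates below are on this event.

**Pursuit steps.** Put $x=e_{t-1}+h_t$. If $|x|\le2$, then $|e_t|\le4$. Otherwise $|v_t-[x]|\le2\rho/|x|$, and
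$$|x-v_t|^2=(|x|-1)^2+|x|\,|v_t-[x]|^2$$
gives $|x-v_t|\le|x|-1+\rho^2$. In this case $|e_{t-1}|\ge1$, and $|h_t|\le1$ gives
$$|x|^2\le(|e_{t-1}|+1)^2-|e_{t-1}|\,|h_t-[e_{t-1}]|^2 .$$
Combining these bounds with $\nu\le\rho^2$,
$$|e_t|\le\max\Big\{4,\ |e_{t-1}|-\tfrac14|h_t-[e_{t-1}]|^2+2\rho^2\Big\}.\tag{7}$$

**Filter steps.** Suppose the epoch has $b\le N$ filter steps, and put $w_t=\Pi h_t$. For $t\le b$ we have $|h_t-n|\le2\tau$. Since $\|G\|\le1$, we also have $|v_t-n|=\tilde O(\tau)$. So $e$ moves by $\tilde O(\tau)$ during these steps. Together with (7), this shows that every epoch satisfies
$$\max_t|e_t|\le\max\{|e_0|,4\}+o(1).\tag{8}$$

Now suppose $D=|e_0|\ge L+3$. Put $n_*=[e_0]$, $n'=[e_b]$ and $\lambda=\Pi n'$. Then $|n-n_*|\le\rho$ and $|n'-n|=\tilde O(\tau)$. We have the identity
$$|e_b|-D=-\tfrac D2|n'-n_*|^2+\sum_{t\le b}\langle h_t-(1+\nu)v_t,n'\rangle.$$
Because $|h_t|\le1=|v_t|$,
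$$2\langle h_t-v_t,n'\rangle\le|v_t-n'|^2-|h_t-n'|^2\le|(Gw)_t+\Pi r_t-\lambda|^2-|w_t-\lambda|^2+\tilde O(\tau^4).$$
Here we used $\Pi v_t=\Pi u_t+\tilde O(\tau^3)$ and $\langle v_t-n',n\rangle=\tilde O(\tau^2)$. Note that $\tau^4=\sigma^3$.

Expand the square and apply Lemma 8, with size $b$, in each sideways coordinate. Then use
$$-2\Big\langle\lambda,\sum r_t\Big\rangle\le|\lambda|^2+\Big|\sum r_t\Big|^2,\qquad(L+1)|\lambda|^2\le(L+2)|n'-n_*|^2+O(\rho^2).$$
The result, for some constant $C$, is
$$2(|e_b|-D)\le-|n'-n_*|^2-2b\nu+\sum_{t\le b}|\Pi r_t|^2+\Big|\sum_{t\le b}r_t\Big|^2+2\sum_{t\le b}\langle(Gw)_t,r_t\rangle+C\rho^2.\tag{9}$$

If $b<N$, the test in Algorithm 1 failed at time $b+1$, so
$$|h_{b+1}-n'|+|n'-n_*|\ge\tau-3\rho.$$
The negative squares in (7) and (9) then total $\Omega(\tau^2)$, whereas all noise terms total $\tilde O(\sigma\tau)=o(\tau^2)$. Hence $|e_N|\le D-N\nu$.

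Thus a full epoch $j$ that starts with $D\ge\ell_j+3$ increases the distance by at most $A_j+M_j-N\nu$, where
$$A_j=\tfrac12\Big(\sum_{t\le N}|\Pi r_t|^2+\Big|\sum_{t\le N}r_t\Big|^2+C\rho^2\Big),\qquad M_j=I_j\sum_{t\le N}\langle(Gw)_t,r_t\rangle .$$
Here $I_j$ indicates that $b=N$ and $\max_t|w_t|\le2\tau$.

**Summing over epochs.** Condition on all of $\zeta$ and on the noise of earlier epochs. This fixes $n$, $w$ and $I_j$. Then $M_j$ is centered Gaussian with variance $\tilde O(\sigma^2\tau^2)$. The variable $A_j$ is a constant plus a nonnegative Gaussian quadratic form of mean $\tilde O(\sigma^2)$.

By (5) and (6), $Y_j=A_j+M_j-\sigma^2Nf(\theta\ell_j)$ has conditional mean at most $-c_0\sigma^2N$, for some $c_0>0$. With $\chi=\sigma^{-1/2}$, Cauchy–Schwarz and the Gaussian moment generating functions give, conditionally,
$$\log\mathbb Ee^{\chi Y_j}\le-\chi c_0\sigma^2N+\chi^2\tilde O(\sigma^2\tau^2)\le0 .$$
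So, except with probability $T^2e^{-\sigma^{-1/4}}$, every sum of consecutive $Y_j$ is at most $\sigma^{1/4}$. The schedule also ensures
$$N\big(\sigma^2f(\theta\ell_j)-\nu\big)\le\Lambda(t_j)-\Lambda(t_{j-1}).$$

For a full epoch $j$, let $i\le j$ be the last epoch that starts at distance below $\ell_i+3$. The first epoch qualifies, so $i$ exists. By (8) and the bounds above,
$$|e_{t_j}|\le\ell_i+3+\Lambda(t_j)-\Lambda(t_i)+o(1)\le\Lambda(T)/\theta+\ell_0+4+o(1).$$
Inequality (8) extends this to all times. The exceptional events contribute $o(1)$ to the expectation, since $|e_t|\le3T$ always. □

### A.3 Proposition 6: lower bound

Let $\|\cdot\|_F$ and $\|\cdot\|_*$ be the Frobenius and nuclear norms. For a lower-triangular $N\times N$ matrix $G$, not necessarily Toeplitz, define
$$\Psi(G)=\|G\nabla^a\|_F^2\quad(q=2),\qquad\Psi(G)=\|G\nabla^a\|_*^2/N\quad(q=1).$$

**A Gaussian prior from duality.** Fix $L$ and $\eta$. By Lemma 9 there is an $N$, independent of $\sigma$, such that every $L$-admissible $G$ has $\Psi(G)\ge(1-\eta/2)Nc(L)$.

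Let $Q(G)$ be the matrix of the quadratic form (3). Minimizing $\Psi(G)$ subject to $Q(G)\preceq0$ is a convex program. It is strictly feasible: for $G=(1-x)I$ with $0<x<\min(1,L/N)$,
$$F_G\le-x|w|^2+2x\sqrt N|\lambda||w|-L\lambda^2,$$
which is negative definite. Strong duality gives $S\succeq0$ such that
$$\Psi(G)+\operatorname{tr}SQ(G)\ge(1-\eta/2)Nc(L)$$
for all lower-triangular $G$. Since $\operatorname{tr}Q(G)\ge-N-L$, we may add a small multiple of $I$ to $S$. We obtain $S\succ0$ with
$$\Psi(G)+\operatorname{tr}SQ(G)\ge(1-\eta)Nc(L)\qquad\text{for all lower-triangular }G.\tag{10}$$

**One epoch of the leader.** The leader keeps a reference unit vector $n$, determined by its own past randomness. For each of $m$ orthonormal directions in $n^\perp$, it draws an independent $(w^i,\lambda^i)\sim\mathcal N(0,\sigma^2S)$. These are the coordinates of vectors $w_1,\dots,w_N,\lambda\in n^\perp$. The leader takes the steps $h_t=[n+w_t]$ and then replaces $n$ by $n'=[n+\lambda]$.

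Fix any private mechanism. Put $Z=\mathbb E\langle e_0,n\rangle$ and $Z'=\mathbb E\langle e_N,n'\rangle$. We claim that for small $\sigma$, uniformly over mechanisms,
$$Z'\ge\min(Z,L)+N\Big((1-2\eta)\frac m2\sigma^2c(L)-\nu\Big).\tag{11}$$

By causality, the fresh Gaussians are independent of $(e_0,n)$. By symmetry, $\mathbb E\langle e_0,n'\rangle=\varrho Z$, where
$$\varrho=\mathbb E(1+|\lambda|^2)^{-1/2}\in\big[1-\tfrac12\mathbb E|\lambda|^2,\,1\big].$$
Hence $\mathbb E\langle e_0,n'\rangle\ge\min(Z,L)-\frac L2\mathbb E|\lambda|^2$.

Write the output steps as $(1+\nu)v_t$, and let $v^i\in\mathbb R^N$ list the $i$th sideways coordinates of the $v_t$. Since $|v_t|\le1=|h_t|$,
$$2\langle h_t-v_t,n'\rangle\ge|v_t-n'|^2-|h_t-n'|^2.$$
Normalization is 1-Lipschitz outside the open unit ball, so $|h_t-n'|\le|w_t-\lambda|$. The sideways part of $n'$ is $\lambda+O(|\lambda|^3)$. Therefore
$$Z'\ge\min(Z,L)-N\nu+\frac12\sum_{i=1}^m\mathbb E\Big[|v^i-\lambda^i\mathbf 1|^2-|w^i-\lambda^i\mathbf 1|^2-L(\lambda^i)^2\Big]-O(\sigma^3).\tag{12}$$

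**Reduction to a linear response.** Fix $i$ and condition on the leader's past. Let $\mu(w)$ and $\Sigma(w)$ be the mean and covariance of $v^i$ given $w=(w^1,\dots,w^m)$.

By (1) and Pinsker's inequality, $\mu$ is Lipschitz, hence differentiable almost everywhere. By causality, $J(w)=\partial\mu/\partial w^i$ is lower triangular. Put $G=\mathbb EJ(w)$.

Gaussian integration by parts shows that $\mu(w)-Gw^i$ is orthogonal in $L^2$ to every linear function of $(w^i,\lambda^i)$. Given $w$, the output is independent of $\lambda$. Consequently
$$\mathbb E|v^i-\lambda^i\mathbf 1|^2\ge\mathbb E\operatorname{tr}\Sigma(w)+\mathbb E|Gw^i-\lambda^i\mathbf 1|^2.\tag{13}$$

**Privacy forces variance.** Move $w^i$ in the direction $\nabla^ax$, for $x\in\mathbb R^N$. On $n^\perp$, the derivative of $w_t\mapsto[n+w_t]$ differs from the identity by $O(|w_t|)$. So the input prefix moves, in the privacy norm, at speed at most $K\|x\|_q$, where $K=1+O_N(|w|)$.

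Wherever $\mu$ is differentiable, Lemma 10 gives
$$\langle r,J\nabla^ax\rangle^2\le K^2\sigma^{-2}\|x\|_q^2\;r^\top\Sigma r\qquad\text{for all }r,x\in\mathbb R^N .$$
Thus $J\nabla^a=\Sigma^{1/2}W$ for some $W$ with $\|W\|_{q\to2}\le K/\sigma$. It follows that $\sigma^2\Psi(J)\le K^2\operatorname{tr}\Sigma$. For $q=2$ this is immediate. For $q=1$, use $\|\Sigma^{1/2}W\|_*\le\|\Sigma^{1/2}\|_F\|W\|_F$ and $\|W\|_F^2\le NK^2/\sigma^2$.

Since $\sqrt\Psi$ is a norm and $\mathbb EK^2=1+O(\sigma)$, Jensen and Cauchy–Schwarz give
$$\mathbb E\operatorname{tr}\Sigma\ge(1-O(\sigma))\,\sigma^2\Psi(G).$$
By (13), each expectation in (12) is therefore at least
$$\sigma^2\big[(1-O(\sigma))\Psi(G)+\operatorname{tr}SQ(G)\big].$$
The term $\operatorname{tr}SQ(G)$ is bounded below uniformly in $G$. So (10) bounds this expression below by $\sigma^2[(1-\eta)Nc(L)-O(\sigma)]$, which proves (11).

**Stages.** By Lemma 7, choose $\eta$ and $C$ so that, with $x_\ell=\ell/\theta+C$,
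$$(1-2\eta)\frac m2c(\ell)\ge f(x_\ell)\qquad\text{for all integers }\ell\ge1.$$
Consider the finitely many $\ell$ with $x_{\ell+1}<L_*$. If there are none, the bound is trivial. For these $\ell$, the rate $\Delta_\ell=\sigma^2f(x_\ell)-\nu$ is eventually positive, because $x_{\ell+1}<\Lambda(T)$. It also tends to $0$.

Stage $\ell$ runs $\lceil1/(N\Delta_\ell)\rceil$ epochs with $L=\ell$ and the corresponding $N$. Starting from $Z=0$, inequality (11) gives $Z\ge\ell$ after stage $\ell$.

Stage $\ell$ lasts at most $1/\Delta_\ell+N\le1/(\theta\Delta_\ell)$ steps. This is at most the time $\Lambda$ takes to go from $x_\ell$ to $x_{\ell+1}$. So all the stages finish by time $T$.

Repeat the last kind of epoch until fewer than $N$ steps remain. By (11), this preserves $Z\ge\ell$. Then fly straight along $n$, which lowers $Z$ by at most $N\nu=o(1)$. We conclude that
$$\mathbb E|e_T|\ge\theta(L_*-C)-2-o(1).$$
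The random leader does not depend on the output, so some fixed feasible input forces the same bound. □

### A.4 Proofs of Propositions 3 and 4

**Proposition 3.** For the lower bound, take two straight feasible paths whose steps differ by $\sigma/\sqrt{\alpha T}$. By (1) and Pinsker's inequality, their output laws have total variation at most $1/2$. Their endpoints are $\sigma\sqrt{T/\alpha}$ apart, so $R_{\rm end}=\Omega(\sqrt T)$.

For the upper bound we use standard error feedback. Let $\xi_t$ be independent standard Gaussians and $x_0=0$. Let the output step $v_t$ be the projection of $x_{t-1}+h_t+\sigma\xi_t$ onto the unit ball, and let $x_t$ be the residual. This is a post-processing of the private values $h_t+\sigma\xi_t$.

Since $h_t$ lies in the ball, $|x_t|\le|x_{t-1}+\sigma\xi_t|$. Hence
$$|x_t|^2\le\sigma^2\sum_{j\le t}|\xi_j|^2+2\sigma\sum_{j\le t}\langle x_{j-1},\xi_j\rangle .$$
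This gives $\mathbb E|x_t|^2\le d\sigma^2t$, and then Doob's inequality gives $\mathbb E\max_t|x_t|^2=O(d\sigma^2T)$. Finally, $e_t=x_t-\sigma\sum_{j\le t}\xi_j$. □

**Proposition 4.** The position measurement of Section 4 has $\mathbb E\max_t|\zeta_t|=O(\log^{3/2}T)$.

- Without a speed limit, release $\hat p$.
- Without causality, release a feasible path nearest to $\hat p$ in the supremum norm. Its error is at most $2\max_t|\zeta_t|$.
- For $d=1$, move toward $\hat p_t$ by at most one unit. Induction gives $|e_t|\le\max_j|\zeta_j|$. □

### A.5 Proof of Theorem 5

We use the exponential mechanism (McSherry & Talwar, 2007) with a depth score, as is done for private center points (Beimel et al., 2019). Let
$$n=\big\lceil(2/\varepsilon)\big(d\log(T(T+1))+2\log T\big)\big\rceil.$$
Split time into blocks of length $B=2n+1$, with midpoints $t_j$. For each complete block define
$$\operatorname{score}_j(z)=\#\Big\{1\le i\le n:\ \max\big(|z-p_{t_j-i}|,\,|z-p_{t_j+i}|\big)\le i+1/T\Big\}.$$
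Sample $z_j$ from the ball of radius $T+1$ about the origin, with density proportional to $\exp(\varepsilon\operatorname{score}_j/2)$. One waypoint affects one score, by at most one. So the samples are $\varepsilon$-DP.

On a feasible input, every point within $1/T$ of $p_{t_j}$ has score $n$. A score of zero therefore has probability at most
$$(T(T+1))^de^{-\varepsilon n/2}\le T^{-2}.$$

Suppose all the sampled scores are positive. Then $|z_j-p_{t_j}|\le2n+1$. If $i$ and $i'$ are counted in the scores of $z_j$ and $z_{j+1}$, then
$$|z_{j+1}-z_j|\le(i'+1/T)+|p_{t_{j+1}-i'}-p_{t_j+i}|+(i+1/T)\le B+2/T.$$
Similarly $|z_1|\le B+1/T$.

The output waits during block 1. During block $j+1$ it moves toward $z_j$ at unit speed, stopping on arrival. By induction, $B$ steps bring it within $2j/T\le2$ of $z_j$. The drift is thus $O(n)$, and the exceptional event adds $O(1)$ to its expectation.

For optimality, put $u=\lfloor\log T/(4\varepsilon)\rfloor$. Consider $\lfloor T/(2u)\rfloor$ paths, each making one unit-speed excursion of height $u$ from the origin, on disjoint time intervals. They are $u$ apart in the supremum norm, and each differs from the zero path in fewer than $2u$ waypoints. If the drift were below $u/4$, Markov's inequality and group privacy would give $\lfloor T/(2u)\rfloor e^{-2u\varepsilon}\le2$. This fails for large $T$. □

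## B SUPPORTING RESULTS

### B.1 The water-filling constant

**Lemma 7.** *The function $c$ is positive, and $c(L)\sim c_kL^{1-k}$ as $L\to\infty$.*

*Proof.* Positivity is clear. Write $z=e^{i\omega}$, so that $2|\omega|/\pi\le s\le|\omega|$. Substitute $\omega=\omega_0x$ and apply dominated convergence as $\omega_0\to0$:
$$L\sim\frac{2\gamma}{\pi q\omega_0}\int_1^\infty\frac{\log x}{x^2}\,dx=\frac{2\gamma}{\pi q\omega_0},$$
$$c(L)^{q/2}\sim\frac{\omega_0^{\gamma-1}}\pi\int_0^\infty\min(x^{\gamma-2},x^{-2})\,dx=\frac{\gamma\,\omega_0^{\gamma-1}}{\pi(\gamma-1)}.$$
Since $2(\gamma-1)/q=k-1$,
$$c(L)\sim\Big(\frac\gamma{\pi(\gamma-1)}\Big)^{2/q}\Big(\frac{2\gamma}{\pi qL}\Big)^{k-1}.$$
The pairs $(\gamma,q)=(2,1),(4,2),(3,1)$ give $c_3,c_4,c_5$. □

### B.2 The filter is admissible

**Lemma 8.** *For every $N$, the matrix $G=\mathsf T(g)$ is $L$-admissible. Moreover, $\|G\|\le1$ and $|1-\sum_{t<N}g_t|\le\sqrt L$.*

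*Proof.* The function $g$ maps the open disc into itself. Since $U$ is even and vanishes near $1$, $g$ is analytic at $1$, with $g(1)=1$ and $g'(1)=2\int U/s^2=L$. For such a map, Julia's lemma states that
$$\frac{|1-g(z)|^2}{1-|g(z)|^2}\le L\,\frac{|1-z|^2}{1-|z|^2}\qquad(|z|<1).$$
Equivalently, $\frac{1+g}{1-g}-\frac1L\frac{1+z}{1-z}$ has nonnegative real part. Its Toeplitz matrices therefore have nonnegative quadratic forms.

Evaluate this form at $x=(I-G)w$. Since $x^\top\mathsf T\big(\frac{1+z}{1-z}\big)x=(\mathbf 1^\top x)^2$, we obtain
$$|w|^2-|Gw|^2\ge(\mathbf 1^\top x)^2/L .$$
Hence $\|G\|\le1$, and
$$F_G(w,\lambda)\le-(\mathbf 1^\top x)^2/L+2\lambda\mathbf 1^\top x-L\lambda^2\le0.$$
Taking $w=(1,0,\dots,0)$ gives the bound on the partial sums. □

### B.3 No admissible matrix is cheaper

**Lemma 9.** *Fix $L>0$. If $G_N$ is an $L$-admissible matrix of size $N$ for each $N$, then $\liminf_N\Psi(G_N)/N\ge c(L)$.*

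*Proof.* **Averaging to a symbol.** Write $G=G_N$. Taking $\lambda=0$ in (3) gives $\|G\|\le1$. Define
$$H_N(z)=\frac1N\sum_{t\ge j}G_{tj}z^{t-j}.$$
For $|z|=1$ and the unit vector $u_t=z^{-t}/\sqrt N$, we have $H_N(z)=u^*Gu$. So $|H_N|\le1$ on the disc.

Since $\int uu^*=I/N$, every matrix $M$ satisfies $\int|u^*Mu|^2\le\|M\|_F^2/N$. By the singular value decomposition, also $\int|u^*Mu|\le\|M\|_*/N$. As $|\nabla u-(1-z)u|=N^{-1/2}$, this yields
$$\|(1-z)^aH_N\|_q\le(\Psi(G)/N)^{1/2}+N^{-1/2}.\tag{14}$$

**The delay constraint.** Fix $x\in(0,1)$. For each $b\le N$, test (3) with $\lambda=1$ and
$$w_t=x^{b-t}\quad(t\le b),\qquad w_t=1\quad(t>b).$$
The terms with $t>b$ are nonnegative and may be dropped.

For $t\le b$ we have $(Gw)_t=(1-\delta_t)w_t$, where $\delta_t=1-\sum_{j\le t}G_{tj}x^{t-j}$. This quantity does not depend on $b$. It is $O_x(1)$, because the rows of $G$ have norm at most one. Convexity of the square now gives
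$$2\sum_{t\le b}\delta_tw_t(1-w_t)\le L.$$
Average over $b$, using $\sum_{j\ge0}(x^j-x^{2j})=x/(1-x^2)$. We get
$$1-H_N(x)=\frac1N\sum_t\delta_t\le\frac{L(1-x^2)}{2x}+O_x(1/N).$$

**The Bode integral.** Pass to a subsequence that realizes the lower limit. By Montel's theorem, we may assume $H_N\to H$ locally uniformly. Then $|H|\le1$ and $H(x)\ge1-L(1-x^2)/(2x)$. Integral means increase with the radius, so (14) gives
$$\|(1-z)^aH\|_q^2\le\liminf\Psi(G_N)/N.$$
For $x$ near $1$, the Poisson–Jensen inequality gives
$$\int\frac{\log(1/|H(\zeta)|)}{|\zeta-x|^2}\le\frac{-\log H(x)}{1-x^2}.$$
Let $x\to1$ and apply Fatou's lemma:
$$\int s^{-2}\log\frac1{|H|}\le\frac L2=\int s^{-2}\log\frac1{|g|}.\tag{15}$$

**Water-filling.** At each point of the circle other than $1$, the value $y=|g|^q$ minimizes
$$s^{aq}y+\omega_0^\gamma s^{-2}\log(1/y)\qquad\text{over }0<y\le1.$$
Compare with $y=|H|^q$, integrate, and use (15). This gives $\int s^{aq}|H|^q\ge\int s^{aq}|g|^q=c(L)^{q/2}$. □

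### B.4 A Cramér–Rao inequality

**Lemma 10.** *Let $P_x$ be probability laws with $D_\alpha(P_x\|P_0)\le\alpha(K^2+o(1))x^2/2$ as $x\downarrow0$. Let $Y$ be bounded, with $\mathbb E_xY=\mathbb E_0Y+x\mu'+o(x)$. Then $\mu'^2\le K^2\operatorname{Var}_0Y$.*

*Proof.* Assume $\mathbb E_0Y=0$, and put $\alpha'=\alpha/(\alpha-1)$. For real $u$ and small $x$, Hölder's inequality gives
$$\mathbb E_x(1+uxY)\le e^{D_\alpha(P_x\|P_0)/\alpha'}\big(\mathbb E_0(1+uxY)^{\alpha'}\big)^{1/\alpha'}.$$
Take logarithms, divide by $x^2$, and let $x\to0$:
$$u\mu'\le\frac{(\alpha-1)K^2}2+\frac{u^2\operatorname{Var}_0Y}{2(\alpha-1)}.$$
This holds for every $u$, so the discriminant of the quadratic is nonpositive, which is the claim. □
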